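# Conditional Lower Bounds on Private Synthetic Data for Rectangle Queries via Overlapping Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time needed to generate differentially private synthetic data for $c$-dimensional rectangle queries. For every fixed $c$ and a universe of polynomial size, the mechanism of Dwork, Naor, Reingold and Rothblum turns $n$ rows into a private *synopsis* with polylogarithmic error in nearly linear time. We show that this cannot be improved to *synthetic data*, assuming a one-way function that has linear-size circuits and is exponentially hard for circuits to invert. For fixed $0<\eta<1$ and large enough fixed $c$, synthetic data over $[1,n]^c$ with error $n^{1-\eta}$ then requires time $n^{\Omega(\eta c)}$, and time $n^{O(\eta c)}$ suffices.

The main tool is a reduction that uses overlapping instances of a search problem in place of the digital signatures of earlier lower bounds. It also gives a lower bound from the conjectured hardness of finding cliques in random graphs. Finally, it shows that the Ullman–Vadhan hardness theorem for two-way marginals needs no one-way functions: an NP search problem that is hard on average for circuits is enough.

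## 1 Introduction

A curator who wishes to publish many statistics of a sensitive database has two options. She can release a *synopsis*, an arbitrary data structure from which the statistics can be estimated. Or she can release *synthetic data*, a new database with roughly the same statistics. Users often prefer the second, since its answers are mutually consistent and existing software runs on it unchanged. In this work we study its computational cost for data with a constant number of numerical attributes.

We begin with the privacy requirement.

**Definition 1.1 (Differential Privacy [DMNS06, DKM⁺06]).** *A randomized algorithm $M$ on $\mathcal U^n$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[M(x)\in T]\le e^{\varepsilon}\Pr[M(x')\in T]+\delta$ for all events $T$ and all $x,x'$ that differ in one row.*

We measure computation by the *size* of a randomized Boolean circuit of fan-in two, counting input and output nodes. An algorithm with running time $T$, at least its input length, has circuits of size $T^{O(1)}$. Thus our lower bounds also apply to running time.

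### 1.1 Synthetic Data for Rectangle Queries

Let $\mathcal U=[1,D]^c$. A *rectangle* $R$ is a product of $c$ integer intervals, and $x(R)$ is the number of rows of $x$ in $R$. A *synthetic database* $y$ is a list of points of $\mathcal U$ with non-negative weights, and $y(R)$ is their total weight in $R$. A *generator with error $\alpha$* outputs, for every $x\in\mathcal U^n$ and with probability at least $2/3$, a synthetic database with $|y(R)-x(R)|\le\alpha$ for all rectangles $R$.

Dwork, Naor, Reingold and Rothblum [DNRR15, Theorem 1.3] gave a pure DP synopsis for rectangles. For constant $\varepsilon$ and constant failure probability, its error is $O(c^2\log D)+(\log n)^{O(c)}$. It can be built, and then queried, in time $n\cdot\mathrm{poly}(\log^c n,\log D)$. The direct implementation of their mechanism takes time $n^c$, and they remove the dimension from the exponent of $n$ by pruning a multi-dimensional tree.

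Our main result is that no such saving is possible for synthetic data, even with far larger error and far weaker privacy. Some assumption is needed for this: if P = NP, a database consistent with the synopsis can be found in polynomial time. We use an average-case analogue of the Exponential Time Hypothesis. For a circuit $V$, call $w$ a *witness* for $z$ if $V(z,w)=1$.

**Assumption 1.2.** *There is a constant $\gamma>0$ such that, for infinitely many $m$, some circuit $V$ of size at most $m$ has two properties:*

1. *A uniformly random $z$ has a witness with probability $2^{-o(m)}$.*
2. *Every circuit of size $2^{\gamma m}$ finds a witness for a uniformly random $z$ with probability less than $2^{-\gamma m}$.*

The assumption follows from any exponentially hard one-way function with linear-size circuits (Lemma 3.4). Goldreich's function [Gol00] is a standard candidate.

**Theorem 1.3 (Lower Bound for Rectangles).** *Under Assumption 1.2 there is a constant $\kappa>0$ such that the following holds. Fix $0<\eta<1$ and an integer $c\ge 1/(\kappa\eta)$, and let $D=D(n)\ge n^{\eta/3}$. No family of generators over $[1,D]^c$ can, for all large $n$, have error $n^{1-\eta}$, have size at most $n^{\kappa\eta c}$, and be $(\kappa\eta c\ln n,\ \frac1{3n})$-DP.*

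In particular, for no function $f$ does a private generator achieve error $n^{0.99}$ over $[1,n]^c$ in time $f(c)\cdot n^{o(c)}$. The exponent is optimal up to a constant factor, in both $c$ and $\eta$, by the following simple conversion.

**Theorem 1.4 (Upper Bound).** *Let $8c\alpha_0\le\alpha\le n$. Any synopsis that answers all rectangle queries with error $\alpha_0$ can be converted into a synthetic database with error $\alpha$. The conversion uses $(2cn/\alpha)^{O(c)}\cdot\mathrm{polylog}(nD)$ time and queries to the synopsis.*

Applied to the synopsis of [DNRR15], this gives a pure DP generator over $[1,n]^c$ with error $n^{1-\eta}$ and running time $n^{O(1+\eta c)}$, for fixed $c$, $\eta$ and $\varepsilon$. We do not know the smallest dimension in which synthetic data needs superlinear time, or whether a worst-case assumption would suffice for Theorem 1.3.

*Related work: lower bounds from signatures.* Dwork *et al.* [DNR⁺09] proved the first hardness results for synthetic data. In one of them the rows are signed messages and a query verifies the signatures, so that a private generator must forge. Ullman and Vadhan [UV20] added probabilistically checkable proofs (PCPs) and obtained hardness for two-way marginals, assuming one-way functions. Recent work of Ghazi *et al.* proves hardness for private coresets [GGK⁺26a] and gives fixed-parameter generators for structured query families [GGK⁺26b].

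The signature-based bounds concern rows of superlogarithmic length. For fixed $c$ and $D\le n$, a row has only $d=O(\log n)$ bits, and even a lower bound of $2^{d/\log\log d}$ would be sublinear in $n$. To use signatures here, one would want a many-time scheme whose security is exponential in the size of its entire verification circuit. We know of no such scheme under Assumption 1.2, and our proof takes a different route.

### 1.2 Hardness without One-Way Functions

Our reduction never has to sample an instance together with its solution. It therefore applies to problems that are not known to yield any cryptography. The first example gives an explicit exponent.

**Theorem 1.5 (Lower Bound from Cliques).** *Fix $k\ge3$ and $\varepsilon>0$, and let $c=5k+5$. Let $N$ be a large prime, and let $\rho=\rho(N)$ be such that the random graph $G(N,\rho)$ has a $k$-clique with probability $\Omega(1)$. Suppose that for $n=N^5$ there is an $(\varepsilon,\frac1{3n})$-DP generator over $[1,N+1]^c$ with error $n^{1/6}$ and size $S$. Then a circuit of size $SN^2\,\mathrm{polylog}N$ finds a $k$-clique in $G(N,\rho)$ with probability $\Omega(N^{-5})$.*

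Thus, if the size of every clique-finding circuit is at least $N^{\gamma k}$ times its success probability, for some $0<\gamma\le1$, then $S\ge n^{\gamma c/25-2}$. At the threshold value of $\rho$, the best algorithms we know of have ratio about $N^{k/4}$. Rossman [Ros08] proved that constant-depth circuits need this size to detect cliques there.

The second example is in high dimension. A *two-way marginal* over $\{0,1\}^c$ counts the rows with given values in at most two coordinates.

**Theorem 1.6 (Marginals).** *Suppose there are polynomial-size circuits $V_\ell$ for which a uniform $z\in\{0,1\}^\ell$ has a witness with probability at least $1/4$, while polynomial-size circuits find a witness with only negligible probability. Then there is a constant $\beta>0$ such that, for every constant $\varepsilon$ and polynomial $n=n(c)$, no polynomial-size $(\varepsilon,\frac1{3n})$-DP generator over $\{0,1\}^c$ has error $\beta n$ on the two-way marginals.*

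Ullman and Vadhan derived this conclusion from one-way functions. One-way functions secure against circuits imply our hypothesis, through universal one-way hashing [Rom90]. So does any NP language on which polynomial-size circuits have negligible advantage over guessing, for uniform inputs. Indeed, such a language is nearly balanced, and accepting exactly when a witness is found would give an advantage. This kind of hardness is not known to imply one-way functions [Imp95]. Unlike the reduction of [UV20], ours is non-uniform, so it needs hardness against circuits even to rule out uniform generators.

### 1.3 Overlapping Instances

Suppose each row holds the solution to a different hard instance, and accuracy forces the generator to output a solution to one of these instances. By privacy, it would still find that solution if the corresponding row were erased. It would then be solving a hard instance unaided.

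The difficulty is that $n$ independent instances take more than $n$ bits to describe, and noisy counts cannot enforce so long a description. We therefore assemble all $n$ instances from one small pool of random symbols, in such a way that any two share only a few symbols. The pool is small enough to be enforced by rectangle queries. The overlaps are small enough that the solutions to all other instances can be tabulated as functions of the remaining one, so they are of no real help in solving it.

The tabulation argument is that of Nisan and Wigderson [NW94]. Krajíček [Kra11] applied it to NP witnesses in proof complexity. The use of low-order counts to enforce local constraints on synthetic rows comes from [UV20]. What is new here is the use of overlapping instances against private algorithms, and the fact that this costs only a constant factor in the length of a row.

## 2 Overlapping Instances

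*The Construction.* Fix a circuit $V$ of size $m$. An instance $z=(z_1,\dots,z_r)$ consists of $r$ independent symbols of $b$ bits each. The symbols need not be uniform. Let $w(z)$ be the lexicographically first witness for $z$, or $\bot$ if there is none.

Fix a map $E:[1,n]\to[1,q]^r$ with *overlap* $\Delta$, meaning that $E(i)$ and $E(j)$ agree in at most $\Delta$ positions whenever $i\ne j$. The *pool* is an array $Y=(Y_{a,u})_{a\le r,\,u\le q}$ of independent symbols, where $Y_{a,u}$ is distributed as $z_a$. It defines the instances

$$z^i=(Y_{1,E(i)_1},\dots,Y_{r,E(i)_r}),\qquad i\in[1,n].$$

Each $z^i$ is distributed as $z$. Write $W(Y)=(w(z^1),\dots,w(z^n))$.

**Theorem 2.1.** *Let $A$ be a circuit of size $S$ that receives a pool and a list of $n$ entries, each a candidate witness or $\bot$, and outputs a list of strings. Suppose that:*

1. *For every fixed pool, $A$ is $(\varepsilon,\frac1{3n})$-DP as a function of the $n$ entries.*
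2. *With probability at least $\pi$ the pool is* good, *meaning that with probability at least $1/2$ the output of $A(Y,W(Y))$ contains a witness for one of $z^1,\dots,z^n$.*

*Then a circuit of size $O((S+n2^{b\Delta})\,m)$ finds a witness for a random instance with probability at least $\pi e^{-\varepsilon}/(6n)$.*

> **Solver$(z)$**
>
> Hardwired: an index $i$, the coins of $A$, all pool entries not used by $z^i$, and a table of witnesses for each $j\ne i$.
>
> 1. Complete the pool by setting $Y_{a,E(i)_a}\leftarrow z_a$ for every $a$.
> 2. For each $j\neq i$, look up $w_j\leftarrow w(z^j)$. Set $w_i\leftarrow\bot$.
> 3. Run $A(Y,w_1,\dots,w_n)$, and output the first string $w$ in its output with $V(z,w)=1$.

**Fig. 1.** Solving one instance with a private algorithm

*Proof.* We bound the success probability and the size of the circuit in Figure 1.

*Success.* Let $P_i(Y)$ be the probability that the output of $A(Y,W(Y))$ contains a witness for $z^i$. Let $P'_i(Y)$ be the same probability when the $i$-th entry of $W(Y)$ is replaced by $\bot$. For fixed $Y$, these are probabilities of the same event on inputs that differ in at most one entry. Hence $P_i(Y)\le e^\varepsilon P'_i(Y)+\frac1{3n}$.

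For a good pool $\sum_iP_i(Y)\ge1/2$, and so $\sum_iP'_i(Y)\ge e^{-\varepsilon}/6$. Taking expectations, some index $i$ satisfies

$$\mathbb E_Y\,P'_i(Y)\ge\frac{\pi e^{-\varepsilon}}{6n}.$$

The instance $z^i$ is independent of the other pool entries and of the coins of $A$. By averaging, we can fix those entries and coins without decreasing the probability of finding a witness for $z^i$. This probability is exactly the success probability of the solver.

*Size.* After this fixing, each $z^j$ with $j\ne i$ depends on at most $\Delta$ symbols of $z$. Thus each of the $O(m)$ bits that describe $w(z^j)$ is a function of at most $b\Delta$ bits of $z$. It has a circuit of size $O(2^{b\Delta})$, however hard the witnesses are to find. Step 2 therefore has size $O(n2^{b\Delta}m)$. Step 3 runs $A$ once and $V$ at most $S$ times. ∎

## 3 From Overlapping Instances to Rectangles, Cliques and Marginals

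To apply Theorem 2.1, we encode witnesses as rows so that every accurate synthetic database contains an encoded witness.

### 3.1 Rectangle Queries

A *$j$-way cell* is a rectangle that fixes at most $j$ coordinates to single values and leaves the rest unrestricted. For $j\ge2$, a *$j$-local encoding* of the construction of Section 2 in $[1,D]^c$ has three parts:

- For each pool $Y$, a set of *legal* points in $[1,D-1]^c$, defined by constraints that each involve at most $j$ coordinates.
- An encoder that maps $(Y,i,w)$ to a point. The point is legal whenever $w$ is a witness for $z^i$.
- A decoder that maps every legal point to a witness for one of $z^1,\dots,z^n$.

The encoding has *cost* $B\ge1$ if the decoder, and the encoder for each fixed $i$, use at most $B$ gates. We encode $\bot$ by the *blank* point $(D,\dots,D)$.

**Lemma 3.1.** *Suppose a random instance has a witness with probability $p>0$, the pool has at most $n$ bits, and there is a $j$-local encoding of cost $B$. Let $M$ be an $(\varepsilon,\frac1{3n})$-DP generator of size $S$ whose error $\alpha$ on $j$-way cells satisfies*

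$$\big((cD)^j+2\big)\,\alpha\le pn/4.$$

*Then a circuit of size $O((SB+n2^{b\Delta})\,m)$ finds a witness with probability at least $pe^{-\varepsilon}/(12n)$.*

*Proof.* Let $A$ encode its $n$ entries as $n$ rows, run $M$, and decode every output point. For fixed $Y$ each row depends on one entry, so $A$ is as private as $M$. Its size is $O(SB)$, since $S$ is at least the length of the database.

The expected fraction of the instances $z^i$ that have a witness is $p$. Hence, with probability at least $p/2$ over $Y$, this fraction is at least $p/2$. We show that every such pool is good. The database that encodes $W(Y)$ has at least $pn/2$ legal rows, and its other rows are blank. Suppose that the output $y$ of $M$ has error at most $\alpha$, which happens with probability at least $2/3$.

Consider a point that is neither legal nor blank. Either it has one coordinate equal to $D$ and another smaller than $D$, or it lies in $[1,D-1]^c$ and violates a constraint. In both cases it belongs to a $j$-way cell that contains no row of the database. At most $(cD)^j$ cells fix between $1$ and $j$ coordinates, so these points have total weight at most $(cD)^j\alpha$.

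The cell that fixes the first coordinate to $D$ shows that the blank point has weight at most $n-pn/2+\alpha$. The total weight is at least $n-\alpha$. The legal points therefore have weight at least

$$pn/2-\big((cD)^j+2\big)\alpha\ \ge\ pn/4.$$

In particular $y$ contains a legal point, and $A$ outputs a witness. Apply Theorem 2.1 with $\pi=p/2$. ∎

*Recap: Linear-Size Hashing.* We use the following theorem of Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS08]. There is an integer constant $C_0$ such that, for every $L$, some pairwise independent family of functions $\{0,1\}^L\to\{0,1\}^L$ is computed from a uniform key and the input by a circuit of size $C_0L$. Padding the input and truncating the output give families for shorter lengths.

**Theorem 3.2 (Theorem 1.3, Restated).** *Suppose Assumption 1.2 holds with $\gamma\le1$. Let $C=C_0+3$ and $\kappa=\gamma/(84C)$. Fix $0<\eta<1$ and $c\ge1/(\kappa\eta)$, and let $D\ge\lfloor n^{\eta/3}\rfloor$. For infinitely many $n$, every $(\kappa\eta c\ln n,\frac1{3n})$-DP generator over $[1,D]^c$ with error $n^{1-\eta}$ has size greater than $n^{\kappa\eta c}$.*

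*Proof.* We may take $D=\lfloor n^{\eta/3}\rfloor$. Indeed, a generator for a larger cube gives one for the smaller cube by discarding the output points that fall outside it.

Let $V$ be a circuit from Assumption 1.2. Throughout, $c$ and $\eta$ are fixed and $m$ is large. Set

$$r=\lfloor c/C\rfloor,\qquad b=\lceil m/r\rceil,\qquad \nu=\lceil10b/\eta\rceil,\qquad n=2^\nu,\qquad q=2^b .$$

Then $r\ge c/(2C)\ge42/\eta$, so $\nu\le rb$. Also $2^{3b}\le D-1$, and the pool has $rqb\le n$ bits. Since $m\ge(1-o(1))\,r\eta\nu/10$, we have

$$2^{\gamma m}\ge n^{\gamma\eta c/(21C)}=n^{4\kappa\eta c}.\tag{1}$$

Pad the instance to $rb$ bits with random bits that $V$ ignores, and view it as $r$ symbols. A solver for padded instances gives one for the original instances by fixing the padding.

*The map $E$.* Identify $[1,n]$ with $\{0,1\}^\nu$, and $[1,q]^r$ with $\{0,1\}^{rb}$. Draw $E$ from the hash family above, and let $\Delta=\lfloor(2\nu+r)/b\rfloor$. Two distinct inputs agree on a given set of $\Delta+1$ output symbols with probability $2^{-b(\Delta+1)}$. So the probability that the overlap exceeds $\Delta$ is at most $n^2\,2^r\,2^{-b(\Delta+1)}<1$. Fix a key for which it does not. Note that $2^{b\Delta}\le2^rn^2$.

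*The encoding.* Consider the circuit that computes $E(i)$ from $i$, alongside the circuit that computes $V(z,w)$. Together they have at most $(C_0+2)rb$ nodes, including inputs. Divide these into at most $(C_0+2)r$ groups of at most $b$ nodes. We use two kinds of coordinates:

- For each group, one coordinate stores the values of its nodes and of the nodes that feed them.
- For each $a\in[1,r]$, one coordinate stores the pair $(E(i)_a,z_a)$.

Each coordinate holds at most $3b$ bits, which we represent by an integer in $[1,D-1]$. There are at most $Cr\le c$ coordinates, and any remaining ones are set to $1$.

A point is legal if it satisfies the following constraints:

1. Each coordinate represents a string of the right length.
2. Within each group, every gate and hardwired constant has the correct value, and the output node of $V$ has value $1$.
3. Each stored pair $(u,\sigma)$ in position $a$ satisfies $Y_{a,u}=\sigma$.
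4. Any two coordinates that store the same node give it the same value.

Each constraint involves at most two coordinates. By the last one, a legal point assigns a single value to every node, and so determines $i$, $z$ and $w$. The other constraints then give $z=z^i$ and $V(z^i,w)=1$. The decoder reads off $w$, and the encoder evaluates the two circuits on $(i,z^i,w)$. This is a $2$-local encoding of cost $O(m)$.

*Conclusion.* We have $p=2^{-o(m)}=n^{-o(1)}$, whereas $((cD)^2+2)\,n^{1-\eta}=O(n^{1-\eta/3})$. So Lemma 3.1 applies. Suppose the generator has size at most $n^{\kappa\eta c}$. Using $\kappa\eta c\ge1$, we obtain a solver of size

$$(n^{\kappa\eta c}+n^3)\,n^{o(1)}\le n^{3\kappa\eta c+o(1)}$$

with success probability at least $n^{-2\kappa\eta c-o(1)}$. By (1), this contradicts Assumption 1.2. ∎

*Remark 3.3.* The bound also holds for a mechanism that outputs a generative model, that is, a sampling circuit whose distribution, scaled by $n$, has error $n^{1-\eta}$. By the proof of Lemma 3.1, a sample from an accurate model is legal with probability at least $p/4$. So $A$ can draw $n$ samples and decode them. Evaluating the model has polynomial overhead, which affects only $\kappa$.

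*One-Way Functions.* We now derive Assumption 1.2 from a standard cryptographic assumption. The two hash functions below are used as in Impagliazzo and Levin [IL90]. Some care in choosing their lengths keeps the hardness exponential.

**Lemma 3.4.** *Let $f=f_\ell$ be a function on $\{0,1\}^\ell$ with circuits of size $O(\ell)$. Suppose that for some $a>0$ and all large $\ell$, circuits of size $2^{a\ell}$ invert $f$ on a random input with probability at most $2^{-a\ell}$. Then Assumption 1.2 holds.*

*Proof.* For uniform $v$, let $P(y)=\Pr[f(v)=y]$ and $\mu_\ell(\tau)=\Pr[P(f(v))\le2^{-\tau\ell}]$. The set

$$T=\{\tau\ge0:\ \limsup_\ell\ \ell^{-1}\log\mu_\ell(\tau)=0\}$$

contains $0$ and lies in $[0,1]$. Choose $\tau\in T$ with $\tau+a/4>\sup T$. Then $\mu_\ell(\tau+a/4)\le2^{-\theta\ell}$ for some $\theta>0$ and all large $\ell$. Moreover, $\mu:=\mu_\ell(\tau)=2^{-o(\ell)}$ along an infinite sequence of lengths, to which we restrict attention.

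Let $t=\lfloor\tau\ell\rfloor$. An instance consists of a string $s\in\{0,1\}^t$ and the keys of two linear-size pairwise independent hash functions. The first is $g:\{0,1\}^t\to\{0,1\}^\ell$, and the second, $h$, maps outputs of $f$ to $\{0,1\}^t$. A witness is a string $w$ with $h(f(g(w)))=s$. The verifier has size $m=\Theta(\ell)$.

*Witnesses exist.* Let $X$ count the witnesses $w$ with $P(f(g(w)))\le2^{-\tau\ell}$, so that $\mathbb EX=\mu$. For $w\ne w'$, distinguish whether $f(g(w))$ and $f(g(w'))$ differ or coincide. This gives

$$\mathbb E[X(X-1)]\le2^{2t}\big(\mu^2\,2^{-2t}+\mu2^{-t}\cdot2^{-t}\big)\le2\mu .$$

Hence $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge\mu/3=2^{-o(m)}$.

*Witnesses are hard to find.* Let $F$ be a circuit of size $2^{a\ell/2}$, and put

$$\sigma_y=\Pr_{g,h}\big[f(g(F(g,h,h(y))))=y\big].$$

The inverter that maps $y$ to $g(F(g,h,h(y)))$ shows that $\sum_yP(y)\sigma_y\le2^{-a\ell}$. Since $s$ is uniform, the probability that $F$ outputs a witness $w$ with $f(g(w))=y$ is $2^{-t}\sigma_y$.

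Call $y$ *light* if $P(y)\le2^{-(\tau+a/4)\ell}$. Every other $y$ has $2^{-t}\le2\cdot2^{a\ell/4}P(y)$, so these values contribute at most $2\cdot2^{-3a\ell/4}$ to the success probability of $F$. By a union bound over $w$, a witness with light $f(g(w))$ exists with probability at most $\mu_\ell(\tau+a/4)\le2^{-\theta\ell}$. Thus $F$ succeeds with probability $2^{-\Omega(m)}$. ∎

### 3.2 The Matching Upper Bound

We partition each axis, as in [DNRR15], and fit weights to the resulting grid by linear programming, as in [BCD⁺07]. Only the synopsis is accessed, so privacy is preserved.

*Proof (of Theorem 1.4).* Let $g=\alpha/(8c)$ and fix an axis. Let $F(t)$ count the rows whose coordinate on this axis is at most $t$. Let $\tilde F(t)$ be the estimate given by the synopsis, except that $\tilde F(0)=0$ and $\tilde F(D)=n$. For each integer $1\le j\le n/g$, binary search finds a value $t_j$ with $\tilde F(t_j-1)<jg\le\tilde F(t_j)$. This does not require $\tilde F$ to be monotone. Partition the axis into the singletons $\{t_j\}$ and the remaining maximal intervals, which we call *gaps*.

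Each gap $[u,v]$ holds at most $g+2\alpha_0$ rows. Otherwise some $j$ would satisfy $F(u-1)+\alpha_0<jg<F(v)-\alpha_0$. The first inequality rules out $t_j<u$ and the second rules out $t_j>v$, so $t_j$ would lie in the gap.

Call a rectangle *aligned* if each of its sides is a union of parts. There are $(2cn/\alpha)^{O(c)}$ aligned rectangles. Choose one point in each product of parts. By linear programming, find non-negative weights $y$ on these points that agree with the synopsis to within $\alpha_0$ on every aligned rectangle. The true counts show that this program is feasible. Any solution has error at most $2\alpha_0$ on aligned rectangles.

An arbitrary rectangle $R$ lies between aligned rectangles $R^-\subseteq R\subseteq R^+$, where $R^-$ may be empty. Every point of $R^+\setminus R^-$ has a coordinate in one of the at most $2c$ gaps that are cut by the faces of $R$. Since the weights are non-negative,

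$$|y(R)-x(R)|\le2\alpha_0+2c(g+2\alpha_0)\le\alpha/4+6c\alpha_0\le\alpha .\qquad∎$$

### 3.3 Cliques in Random Graphs

Here the pool is one large random graph, and the instances are the subgraphs that it induces on the graphs of low-degree polynomials.

*Proof (of Theorem 1.5).* Identify the vertices with the field $\mathbb F_N$. An instance has one bit for each pair $u<v$ of vertices, so $b=1$. A witness is a clique $(v_1,\dots,v_k)$, and the verifier has size $m=N^2\,\mathrm{polylog}N$.

Index the $n=N^5$ instances by the polynomials $\varphi(X)=\varphi_4X^4+\dots+\varphi_0$ over $\mathbb F_N$, and set

$$E(\varphi)_{uv}=(\varphi(u),\varphi(v)).$$

Distinct polynomials agree on at most four vertices, so the overlap is $\Delta=6$. The pool has at most $N^4$ bits.

Take $D=N+1$ and identify $\mathbb F_N$ with $[1,D-1]$. A row stores the five coefficients of $\varphi$. For each $a\in[1,k]$, it also stores $v_a$ and the four values of Horner's rule,

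$$h_{a,3}=\varphi_4v_a+\varphi_3,\qquad h_{a,t}=h_{a,t+1}v_a+\varphi_t\quad(t=2,1,0).$$

This takes $5k+5$ coordinates. A point is legal if these equations hold and, for all $a\ne a'$, the vertices $v_a,v_{a'}$ are distinct and the pool bit addressed by $v_a,v_{a'},h_{a,0},h_{a',0}$ is $1$. The equations force $h_{a,0}=\varphi(v_a)$, so a legal point contains a clique of the instance $z^\varphi$.

Every constraint involves at most four coordinates, and the cost of the encoding is $\mathrm{polylog}N$. Since $((cD)^4+2)\,n^{1/6}=O(N^{29/6})=o(n)$ and $p=\Omega(1)$, Lemma 3.1 gives the required circuit. ∎

### 3.4 Two-Way Marginals

To tolerate error linear in $n$ we encode the rows by a PCP, following [UV20].

*Recap: PCPs.* We use the PCP theorem [AS98, ALM⁺98] in the witness-preserving form employed in [UV20]. There are a constant $0<\theta<1$ and three polynomial-time algorithms. The first maps a circuit $\Gamma$ to a 3-CNF formula $\psi$. The second maps satisfying assignments of $\Gamma$ to satisfying assignments of $\psi$. The third maps every assignment that satisfies more than a $1-\theta$ fraction of the clauses of $\psi$ to a satisfying assignment of $\Gamma$.

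The gadget of Garey, Johnson and Stockmeyer [GJS76] then replaces each clause by ten clauses of width at most two, using one new variable. With the best value of that variable, seven of the ten are satisfied if the original clause is, and six otherwise. This gives a 2-CNF formula $\psi'$ with two properties:

1. A satisfying assignment of $\Gamma$ can be efficiently encoded as an assignment that violates exactly a $0.3$ fraction of $\psi'$.
2. Any assignment that violates less than a $0.3+\theta/10$ fraction of $\psi'$ can be efficiently decoded to a satisfying assignment of $\Gamma$.

*Proof (of Theorem 1.6).* Replace the search problem by the task of finding a witness for at least one of $\ell$ independent instances. It now has $r=\ell^2$ one-bit symbols, and a witness exists with probability at least $1-(3/4)^\ell$. It is still hard, since a solver with success probability $\sigma$ gives one for the original problem with success probability $\sigma/\ell$.

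Take a prime $q\in[r,2r]$. For $d\le r$ and $n\le q^d$, let $E(i)$ list the values, at $r$ fixed points, of the $i$-th polynomial over $\mathbb F_q$ of degree less than $d$. The overlap is $d-1$. Let $\Gamma_Y(i,w)$ be the circuit that checks that $i\in[1,n]$, computes $z^i$ from the pool $Y$, and verifies $w$. Its size is bounded by a polynomial in $\ell$ that does not depend on $d$ or $n$. So we can fix a polynomial $c=c(\ell)$ that bounds the number of variables of the corresponding formula $\psi'_Y$.

Set $\beta=\theta/20$, and suppose that a generator as in the theorem exists. Since $n=n(c)$ is polynomial in $\ell$, a constant $d$ satisfies $q^d\ge n$.

Define $A$ as follows. It encodes its $i$-th entry $w_i$ as the assignment to $\psi'_Y$ obtained from $(i,w_i)$. If $w_i$ is not a witness for $z^i$, it uses the all-zero row. It then runs the generator, decodes every output point, and outputs the $w$-parts. This circuit has polynomial size, and for fixed $Y$ it is as private as the generator.

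For large $\ell$, with probability at least $1-n(3/4)^\ell\ge1/2$, all $n$ instances have witnesses. In that case every row encoding $W(Y)$ violates a $0.3$ fraction of the clauses. The number of rows that violate a given clause is a two-way marginal, or is identically zero. Hence, in an accurate synthetic database, the weight that violates a clause is on average at most $(0.3+\beta)n$, while the total weight is at least $(1-\beta)n$. Some output point therefore violates at most a fraction

$$\frac{0.3+\beta}{1-\beta}<0.3+\frac{\theta}{10}$$

of the clauses, and it decodes to a witness for some $z^i$.

Theorem 2.1 now applies with $\pi=1/2$. It gives a polynomial-size circuit that finds a witness with probability at least $e^{-\varepsilon}/(12n)$, contradicting the hypothesis. ∎
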